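# The Cost of Distribution-Free Stability in Off-Policy Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy temporal-difference learning can be stabilized by a suitable choice of features. The strongest guarantees of this kind, such as the one for the Schur representation, provide a single space of value functions that is safe under every data distribution. We determine, up to a constant in the exponent, how large such a space must be in order to be accurate. We construct a finite MDP with $m$ reward functions in which every representation that includes a bias, approximates the $m$ value functions within $\varepsilon$, and keeps TD(0) stable under all data distributions has $\Omega((1/\varepsilon)^{m/8})$ features. State aggregation achieves this with $\lceil 1/\varepsilon\rceil^m$ features, while accuracy alone needs only $m+1$. The lower bound allows the features to depend arbitrarily on the transitions and rewards, and to be reparametrized for each data distribution. It also applies to fitted Q-evaluation.

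## 1 Introduction

TD(0) with linear function approximation can diverge on off-policy data (Baird, 1995; Tsitsiklis & Van Roy, 1997). The classical safe choice of features is state aggregation, which needs no knowledge of the dynamics. Its drawback is size: resolving $m$ value functions to accuracy $\varepsilon$ can take $(1/\varepsilon)^m$ cells.

Ghosh & Bellemare (2020) proposed to obtain stability by adapting the features to the transition matrix, with an emphasis on schemes that converge regardless of the data distribution. They showed that every invariant subspace, and in particular the Schur representation, is such a scheme once orthogonalized. They also gave a sufficient condition for the stability of Krylov subspaces, and read their results as evidence that stability need not cost approximation quality. An accurate invariant subspace can be very large, however. This leaves open whether some better use of the transition matrix always yields a small, accurate representation with the same guarantee.

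In this paper, we show that none does, for representations that can express constant functions. In the worst case, full knowledge of the MDP improves on state aggregation by at most a constant factor in the exponent. The gap between accuracy and stability is exponential in the number of value functions, and is unbounded already for one value function as $\varepsilon\to0$.

The difficulty lies in the order of choices. The usual counterexamples choose the dynamics to defeat given features. Here the MDP comes first, and the features of a state may encode anything about its future, with no assumption of continuity, conditioning or bounded precision. We use an MDP in which every mixture of states is the successor distribution of many further states, all with different values. Stability forces two point configurations, the features and their temporal differences, to have matching orientations. We then show that such configurations split into pieces that are either rigid or resemble aggregation, and we bound the contribution of each kind.

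## 2 Background

We consider a finite MDP with discount $\gamma\in(0,1)$ and a fixed target policy, whose transition matrix on state-action pairs is $P$. Our construction has one action, so we refer to these pairs as states. A reward $r$ has value function $Q=(I-\gamma P)^{-1}r$. A *data distribution* $\xi$ is any distribution on states with full support, and $\Xi=\operatorname{diag}(\xi)$.

### 2.1 Approximate Policy Evaluation

A representation is a matrix $\Phi$ with $d$ independent columns and rows $\phi(s)$. It is *$\varepsilon$-accurate* for $Q_1,\dots,Q_m$ if each $Q_i$ is within $\varepsilon$ of $\operatorname{Span}(\Phi)$ in the maximum norm. By the minimax theorem, this says that the projection error in the $\Xi$-norm is at most $\varepsilon$ for every $\xi$.

A representation *has a bias* if its span contains the constant functions. This holds for aggregation and for any linear output layer with a bias term. It is forced if accuracy is to survive the addition of arbitrary constants to a reward.

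### 2.2 Temporal Difference Methods

Write $\Psi=(I-\gamma P)\Phi$, with rows $\psi(s)$. The expected TD(0) update has iteration matrix
$$A_\Phi=\Phi^\top\Xi\Psi .$$
It is stable exactly when all eigenvalues of $A_\Phi$ have positive real part (Ghosh & Bellemare, 2020). Fitted Q-evaluation instead iterates $Q\mapsto\Pi(r+\gamma PQ)$, where $\Pi$ is the $\Xi$-orthogonal projection onto $\operatorname{Span}(\Phi)$.

### 2.3 Stable Representations

**Features chosen before the dynamics:** The safety of aggregation is classical (Gordon, 1995; Tsitsiklis & Van Roy, 1996), as is aggregation by quantized values (see Bertsekas, 2018). Schoknecht & Merke (2002) study convergence from arbitrary transition data. The closest negative result we know is that of Hutter et al. (2019), who characterize the features for which projected Bellman methods identify the right solution as the environment varies. It does not constrain features tailored to one environment.

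**Features adapted to the dynamics:** Chang et al. (2022) and Pavse et al. (2024) pursue stability through Bellman completeness and bisimulation. These works give sufficient conditions. We know of no earlier lower bound on the dimension of a stable representation that may depend on $P$.

**Statistical limits:** The lower bounds of Wang et al. (2020) and Foster et al. (2021) count samples from an unknown MDP. Ours counts features when the MDP is known and updates are exact.

## 3 Stability Under Arbitrary Data Distributions

Stability depends on both the span of a representation and its parametrization. We let the parametrization adapt to the data, which only strengthens a lower bound.

**Definition 3.1.** A representation is **uniformly stable** if, for every data distribution, its span has a basis for which TD(0) is stable.

Invariant representations are uniformly stable, as is any fixed $\Phi$ that is stable for all $\xi$.

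### 3.1 A Necessary Condition

Let $\Phi_S$ denote the rows of $\Phi$ indexed by $S$. We call $\Phi$ **sign-consistent** if
$$\det\Phi_S\cdot\det\Psi_S\ge0\quad\text{for every set $S$ of $d$ states.}$$
This property depends only on the span. Such conditions on minors are familiar from injectivity problems (Müller et al., 2016).

**Proposition 3.1.** *If $\Phi$ is not sign-consistent, there is a data distribution under which TD(0) is unstable for every basis of $\operatorname{Span}(\Phi)$. Under the same distribution, fitted Q-evaluation diverges from some initialization.*

All proofs are in Appendix B.

### 3.2 Aggregated Representations

The upper bound follows from a standard diagonal dominance argument.

**Proposition 3.2.** *Suppose each row of $\Phi$ has at most one nonzero entry, which lies in $(\gamma,1]$. Then $\Phi$ is stable for every $\xi$. In particular, any $m$ value functions with values in $[-1,1]$ have an $\varepsilon$-accurate, uniformly stable representation with a bias and at most $\lceil1/\varepsilon\rceil^m$ features.*

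### 3.3 The Lower Bound

Fix $m\ge1$ and $\varepsilon\in(0,1)$. Let $X\subset[-1,1]^m$ be the regular grid with $\lceil1/\varepsilon\rceil$ points per axis, endpoints included. Its $N=\lceil1/\varepsilon\rceil^m$ points, which we call *labels*, are more than $2\varepsilon$ apart in the maximum norm.

We build MDPs $\mathcal M_0\subset\mathcal M_1\subset\cdots$. The first is one absorbing state with any label. To obtain $\mathcal M_L$, include a state $(x,p)$ for every $x\in X$ and every distribution $p$ on $\mathcal M_{L-1}$ whose probabilities are multiples of $1/L!$. This state has label $x$ and moves according to $p$.

Let $Q_i(s)$ be the $i$-th coordinate of the label of $s$. The rewards $r_i=(I-\gamma P)Q_i$ are bounded by $2$ and have value functions $Q_i$.

**Theorem 3.3.** *There is a constant $C$, depending only on $\gamma$ and absolute for $\gamma\ge1/2$, with the following property. For all $m$ and $\varepsilon$, and all sufficiently large $L$, every sign-consistent representation on $\mathcal M_L$ that has a bias and is $\varepsilon$-accurate for $Q_1,\dots,Q_m$ satisfies*
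$$C\,d^{\,8}\ \ge\ \lceil1/\varepsilon\rceil^{m}.$$
*In particular, this holds for every uniformly stable, $\varepsilon$-accurate representation with a bias.*

**Corollary 3.4.** *For every $d$, there is a finite MDP with two rewards in which no uniformly stable representation with at most $d$ features expresses both value functions exactly.*

The theorem also limits Krylov representations. For one reward, the span of the constants and $r,Pr,\dots,P^{T-1}r$ is $\gamma^T$-accurate, because $Q-\sum_{j<T}\gamma^jP^jr=\gamma^TP^TQ$. It is therefore $\varepsilon$-accurate once $T\ge\log(1/\varepsilon)/(1-\gamma)$. On $\mathcal M_L$, neither this space nor any enlargement of it is uniformly stable until its dimension reaches order $\varepsilon^{-1/8}$.

### 3.4 Role of the Assumptions

The absorbing structure is inessential. For fixed $L$, the excluded subspaces form a compact set, and a violation of sign consistency persists under small changes of the subspace and of $P$. The theorem thus holds for a nearby $P$ with all entries positive, with rewards again defined by $r_i=(I-\gamma P)Q_i$.

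The bias cannot simply be removed from the statement. For $m=1$, group the states with $|Q|>\varepsilon$ by the sign of $Q$ and by the integer $j$ with $|Q|\in(\gamma^{j+1},\gamma^j]$. Give each group the feature $|Q|/\gamma^j$. By Proposition 3.2, these $O(1+\log(1/\varepsilon)/(1-\gamma))$ features are uniformly stable, and they are $\varepsilon$-accurate. So for one value function, also requiring a bias raises the cost from logarithmic to polynomial in $1/\varepsilon$.

## 4 The Geometry of Uniformly Stable Representations

We prove Theorem 3.3 by letting $L\to\infty$ and studying the limiting set of pairs $(\phi(s),\psi(s))$.

### 4.1 Feature Systems

**Definition 4.1.** Let $E$ be a $k$-dimensional real vector space with a linear functional $\mathbf 1$. Let $R\subset E\times E$ be a compact set of pairs $(\phi,\psi)$, called *rows*. Write $K$ for the convex hull of the vectors $\phi$, and $y=(\phi-\psi)/\gamma$. We call $R$ an **$N$-fold feature system** if:

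1. Every row has $\mathbf 1(\phi)=1$ and $y\in K$.
2. Any $k$ rows satisfy $\det(\phi_1,\dots,\phi_k)\det(\psi_1,\dots,\psi_k)\ge0$. For some $k$ rows the product is positive, and any such rows are called a *basis*.
3. $R$ contains $N$ disjoint compact sets, each mapped onto $K$ by $y$.

The vector $y$ is the expected next feature vector. The third condition says that each possible $y$ occurs together with each label.

**Proposition 4.1.** *Suppose that, for infinitely many $L$, $\mathcal M_L$ has a sign-consistent, $\varepsilon$-accurate representation with a bias and $d$ features. Then there is an $N$-fold feature system of dimension $k\le d$.*

**Theorem 4.2.** *Every $N$-fold feature system of dimension $k$ has $N\le Ck^8$.*

### 4.2 Decomposition into Pieces

A system with $k=1$ has one row, so assume $k\ge2$. Then $K$ is a convex body of dimension $k-1$. For each of the $N$ sets in condition 3, draw $y$ uniformly from $K$ and select the lexicographically first row of that set with this $y$. Let $\nu$ be the sum of the $N$ resulting Borel probability measures. Then $\nu(R)=N$, and $\nu(B)$ is at most the average over $y\in K$ of the number of rows of $B$ with that $y$.

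Consider pairs of subspaces $(F,G)$ of $E$ in stages of increasing $\dim F+\dim G$. Whenever the rows in $F\times G$ left over from earlier stages have positive measure, call them a **piece**. Two pieces from the same stage meet inside a smaller pair, hence in a null set. There are thus countably many pieces, and they partition $R$ up to null sets.

Each piece is *generic*: a linear functional that is nonzero on $F$ is nonzero at $\phi$ for almost every row of the piece. The same holds for $G$ and $\psi$. We define the **overlap** of a piece as $t=\dim F+\dim G-k$.

**Lemma 4.3.** *Every piece has $t\ge1$. Moreover:*

*(i) There is a basis, indexed by a disjoint union $T\cup I\cup J$, such that $T$ consists of $t$ rows of the piece, $F=\operatorname{Span}\phi_{T\cup I}$, and $G=\operatorname{Span}\psi_{T\cup J}$.*

*(ii) Every row of $R$ has $\phi\in F$ or $\psi\in G$.*

*(iii) Let $F_0=\operatorname{Span}\phi_I$ and $G_0=\operatorname{Span}\psi_J$. If $t\ge2$, every row of $R$ has $\phi\in F$ or $\psi\in G_0$, and every row has $\phi\in F_0$ or $\psi\in G$.*

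### 4.3 Counting the Pieces

Pieces of large overlap resemble invariant representations. For $t\ge3$, we show that $\psi$ modulo $G_0$ is proportional to a fixed linear function of $\phi$ modulo $F_0$. This leaves few rows for each $y$.

**Proposition 4.4.** *At most $k$ pieces have $t\ge2$, and each has measure at most $3k/\gamma$.*

Pieces of overlap one resemble cells of an aggregation, where $\phi$ is constant and $\psi$ varies freely. There may be infinitely many of them, at very different scales. We control them with a density theorem for matroids.

**Proposition 4.5.** *The pieces with $t=1$ have total measure $O(k^{7.5}\log k)$.*

## 5 Conclusion

We have shown that accurate, uniformly stable representations with a bias need $(1/\varepsilon)^{\Theta(m)}$ features in the worst case. The distribution-free guarantee of invariant representations therefore cannot be combined with a general guarantee of compactness and accuracy. Smaller representations must restrict the environment or the data, adapt their span to the data distribution, or be paired with a modified update, such as reweighting (van der Laan & Kallus, 2025).

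Three questions remain open. The best constant in the exponent lies between $1/8$ and $1$. Our compactness argument gives no explicit bound on the depth $L$. Finally, we do not know whether exponential growth in $m$ persists without a bias.

## A Tools from Geometry and Matroid Theory

**Chains.** A *chain* is a subset of $\mathbb R^j$ that is totally ordered coordinatewise. On a chain, each coordinate is a 1-Lipschitz function of the sum of the coordinates, so a chain lies on a monotone Lipschitz curve. On a chain of pairs $(\alpha,\beta)$, the difference $\alpha-\beta$ is a 1-Lipschitz function of $\alpha+\beta$ (Minty, 1962).

**Convex bodies.** By John's theorem, a convex body in $\mathbb R^n$ contains an ellipsoid whose concentric $n$-fold dilate contains the body. For symmetric bodies, $\sqrt n$ suffices. If $\ell_e$ is the length of the longest chord of $K\subset\mathbb R^n$ in direction $e$, then
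$$\ell_e\operatorname{vol}_{n-1}(K|e^\perp)\le n\operatorname{vol}_n(K),\tag{1}$$
where $K|e^\perp$ is the orthogonal projection. Indeed, the Steiner symmetral of $K$ contains a double cone over this projection with total height $\ell_e$.

**Degree.** The complex $2\times t$ matrices of rank at most one form a variety of dimension $t+1$ and degree $t$. By Bézout's inequality, a finite intersection of a degree-$t$ variety with an affine subspace has at most $t$ points.

**Line minors.** Kroeker & Lund (2026, Theorem 1.5), improving on Dadush et al. (2025), prove the following. For $\ell\ge3$, a simple complex-representable matroid of rank $r$ with no $U_{2,\ell}$-minor has at most $r+(\ell-3)\binom r2$ elements.

We use this consequence. Among $M\ge2$ pairwise non-parallel nonzero vectors spanning an $r$-dimensional space, there are $r-2$ vectors, and at least $\max(2,M/r^2)$ others, such that the former together with any two of the latter form a basis. We say the latter form a *line minor*.

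## B Proofs

Implied constants depend only on $\gamma$ and are absolute for $\gamma\ge1/2$.

### B.1 Results of Section 3

**Proof of Proposition 3.1.** By the Cauchy–Binet formula,
$$\det A_\Phi=\sum_{|S|=d}\Big(\prod_{s\in S}\xi(s)\Big)\det\Phi_S\det\Psi_S.\tag{2}$$
If $S$ violates sign consistency, this is negative for $\xi$ close to uniform on $S$. A change of basis multiplies the determinant by a positive number, so in every basis the iteration matrix has a negative real eigenvalue. In a $\Xi$-orthonormal basis, that matrix represents $I-\gamma\Pi P$ on $\operatorname{Span}(\Phi)$. Hence $\gamma\Pi P$ has an eigenvalue greater than one. ∎

**Proof of Proposition 3.2.** The off-diagonal entries of $A_\Phi$ are nonpositive. Its $j$-th row sum is at least $\sum_s\xi(s)\phi_j(s)(\phi_j(s)-\gamma)>0$. Gershgorin's theorem gives stability. For the last claim, partition $[-1,1]^m$ into $\lceil1/\varepsilon\rceil^m$ cubes of side at most $2\varepsilon$. Aggregate states by the cube containing $(Q_1(s),\dots,Q_m(s))$. ∎

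**Proof of Theorem 3.3.** If the claim fails for infinitely many $L$, it fails infinitely often with the same $d$, where $Cd^8<N$. Proposition 4.1 then contradicts Theorem 4.2. ∎

**Proof of Corollary 3.4.** Apply Theorem 3.3 with $m=1$ and $1/\varepsilon>Cd^8$. Take the constant $1$ as the second reward. Expressing its value function is the same as having a bias. ∎

### B.2 Passing to the Limit

We first record a bound. For any finite Markov chain and any representation with $j$ features,
$$\max_S\,\det\Phi_S\det\Psi_S\ \ge\ \delta^j\max_U(\det\Phi_U)^2,\qquad\delta=\frac{(1-\gamma)(1-\sqrt\gamma)}{j}.\tag{3}$$
To see this, let $u$ be uniform on a maximizing $U$, and put $\mu=(1-\gamma)\sum_{i\ge0}\gamma^iuP^i$. Then $\mu\ge(1-\gamma)u$ and $\gamma\mu P\le\mu$. Jensen's inequality gives $\|Pv\|_\mu^2\le\|v\|_\mu^2/\gamma$. So the symmetric part of $\Phi^\top\operatorname{diag}(\mu)\Psi$ dominates $\delta\,\Phi_U^\top\Phi_U$.

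A real matrix with positive definite symmetric part has determinant at least that of its symmetric part (the Ostrowski–Taussky inequality). Now (3) follows from (2) applied to $\mu$, since the weights in (2) sum to at most one.

**Proof of Proposition 4.1.** For each $L$, choose $d$ states maximizing $|\det\Phi_S|$, and change basis so that their feature vectors are the unit vectors. By Cramer's rule, all features $\phi_L(s)$ lie in $[-1,1]^d$.

The coefficients of a function in the span are now its values at the chosen states. The bias therefore gives $\mathbf 1(\phi_L(s))=1$, where $\mathbf 1$ sums the coordinates. Accuracy gives a matrix $\Theta_L\in[-2,2]^{m\times d}$ such that $\Theta_L\phi_L(s)$ is within $\varepsilon$ of the label of $s$.

Pass to a subsequence along which $\Theta_L\to\Theta$ and $\phi_L(s)\to\phi(s)$ for every state of $\bigcup_L\mathcal M_L$. Each state has finitely many successors, so $\psi_L(s)\to\psi(s)=\phi(s)-\gamma(P\phi)(s)$. Let $E$ be the span of the $\phi(s)$, with dimension $k$. Let $R$ be the closure of the set of pairs $(\phi(s),\psi(s))$. Condition 1 is immediate.

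For condition 2, the inequality passes directly to the limit if $k=d$. Otherwise, apply (3) to the images of the features $\phi_L$ in $\mathbb R^d/E$. These include the images of the unit vectors, so the right side of (3) is bounded below independently of $L$. We obtain sets $S_L$ of $d-k$ states whose determinant product in the quotient is bounded below by a positive constant. Along a further subsequence their rows converge.

Append $S_L$ to any $k$ fixed states, apply sign consistency, and take the limit. Both limiting matrices are block triangular with respect to $E$, and the product of the quotient determinants is positive. Hence the determinant product of the $k$ fixed states within $E$ is nonnegative. This extends to $R$ by continuity. A basis exists by (3), applied to $\phi$ on an $\mathcal M_L$ large enough that its features span $E$.

For condition 3, let $R_x$ consist of the rows with $\|\Theta\phi-x\|_\infty\le\varepsilon$. These $N$ sets are compact and disjoint. The state $(x,p)$ gives a row of $R_x$ with $y=\sum_sp(s)\phi(s)$, and every finitely supported rational $p$ occurs. Thus $y(R_x)$ is dense in $K$, and equals $K$ by compactness. ∎

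### B.3 The Structure of Pieces

Given a basis of rows, let $a_j$ be the coordinates of $\phi$ in its vectors $\phi_j$, and let $b_j$ be the coordinates of $\psi$ in its vectors $\psi_j$. Substituting rows $w_1,\dots,w_r$ for the basis rows indexed by a set $U$ gives
$$\det[a_j(w_i)]_{i\le r,\,j\in U}\cdot\det[b_j(w_i)]_{i\le r,\,j\in U}\ge0.\tag{4}$$
The substitution yields another basis when both minors are nonzero. The case $r=1$ gives $a_jb_j\ge0$. The case $r=2$ then gives:
$$\{(a_j/a_l,\ b_j/b_l):\text{ rows with }a_lb_l\ne0\}\ \text{ is a chain.}\tag{5}$$

Since $\mathbf 1(\phi)=1$ and $\mathbf 1(\psi)=1-\gamma$, a row is a smooth function of the coordinate ratios of $\phi$ and of $\psi$. A set of rows with a locally Lipschitz parametrization by $k-2$ real numbers is $\nu$-null, because its image under $y$ is null in $K$. The next proof combines this observation with basis exchanges of the kind used in matroid intersection.

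**Proof of Lemma 4.3.** Let $B$ be the piece, and write $f=\dim F$ and $g=\dim G$.

*(i)* Choose a basis containing as many rows of $B$ as possible, and let $T$ index these rows. For $j\notin T$, maximality gives $a_jb_j=0$ on $B$. By genericity, $a_j$ vanishes on $F$ or $b_j$ vanishes on $G$. So the sets
$$I=\{j\notin T:a_j|_F\ne0\},\qquad J=\{j\notin T:b_j|_G\ne0\}$$
are disjoint. We have $F\subseteq\operatorname{Span}\phi_{T\cup I}$ and $G\subseteq\operatorname{Span}\psi_{T\cup J}$, whence $f+g\le k+|T|$.

If $T$ were empty, $B$ would lie in an affine space of dimension $f+g-2\le k-2$ and be null. So we can fix $l\in T$. Extend $(a_j)_{j\in T}$ to coordinates on $F$, and $(b_j)_{j\in T}$ to coordinates on $G$. Almost every row of $B$ is determined by the $f+g-2$ ratios with denominators $a_l$ and $b_l$.

By (5), $|T|-1$ pairs of these ratios lie on Lipschitz curves, which leaves $f+g-|T|-1$ parameters. As $B$ is not null, this number is at least $k-1$. Hence $f+g=k+|T|$. It follows that $|T|=t$, that $T\cup I\cup J$ is the whole index set, and that both inclusions are equalities.

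*(ii)* Suppose a row $z$ has $a_i(z)\ne0$ for some $i\in J$ and $b_j(z)\ne0$ for some $j\in I$. Almost every $w\in B$ has $a_i(w)=b_j(w)=0$ and $a_j(w)b_i(w)\ne0$. Substituting $z,w$ for $i,j$ then gives a basis with more than $t$ rows of $B$, a contradiction.

*(iii)* We prove the first claim; the second follows by exchanging $\phi$ and $\psi$. By (ii), a counterexample $z$ has $a_i(z)\ne0$ for some $i\in J$ and $b_j(z)\ne0$ for some $j\in T$. Take $l\in T\setminus\{j\}$. Choose $\lambda,\lambda'$ so that $u=b_i-\lambda b_j$ and $v=b_l-\lambda'b_j$ vanish at $z$. Almost everywhere on $B$, define
$$\alpha=a_j/a_l,\qquad\beta=b_j/b_l,\qquad\zeta=u/v.$$

Apply (4) to $z$ and two rows $w,w'\in B$, with $U=\{i,j,l\}$. Primes denote values at $w'$. Up to fixed signs, the two minors are
$$a_i(z)\,a_la_l'\,(\alpha-\alpha')\qquad\text{and}\qquad b_j(z)\,vv'\,(\zeta-\zeta').$$
So on each of the two parts of $B$ where $a_lv$ has constant sign, the pairs $(\alpha,\pm\zeta)$ form a chain for a fixed choice of sign. The pairs $(\alpha,\beta)$ also form a chain.

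A planar chain has more than one point above only countably many values of $\alpha$, and each value of $\alpha$ is null by genericity. After discarding these values, the triples $(\alpha,\beta,\pm\zeta)$ form a chain, and so depend on one parameter. That parameter also determines $b_i/b_l=\zeta(1-\lambda'\beta)+\lambda\beta$, which was a separate parameter in (i). Thus $k-2$ parameters suffice on each part, and $B$ is null, a contradiction. ∎

We will need one more fact. Put $\hat F=F\cap\ker\mathbf 1$ and $\hat G=G\cap\ker\mathbf 1$. Since $y(B)$ is not null,
$$\hat F+\hat G=\ker\mathbf 1,\qquad\text{and hence}\qquad\dim(\hat F\cap\hat G)=t-1.\tag{6}$$

### B.4 Pieces of Overlap at Least Two

**Proof of Proposition 4.4.** Let $(F,G)$ and $(F',G')$ belong to pieces of overlap at least two, with $\dim F=\dim F'$. By Lemma 4.3(iii) and genericity, $F'\subseteq F$ or $G'\subseteq G_0$. If $F\ne F'$, then $G'\subsetneq G$, and symmetrically $G\subsetneq G'$, which is impossible.

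So $F=F'$. Since $F'\not\subseteq F_0$, the other half of (iii) gives $G'\subseteq G$, and by symmetry $G=G'$. There is thus at most one such piece for each value of $\dim F$.

Fix one such piece $B$. Write $T=\{1,\dots,t\}$, $a=(a_1,\dots,a_t)$ and $b=(b_1,\dots,b_t)$.

**The case $t=2$.** We first show that $F_0\cap G=0$. The two dimensions sum to $k$, so otherwise some nonzero functional $h$ vanishes on both spaces. By (iii), $h(\phi)h(\psi)=0$ on every row. But a row maximizing $|h(\phi)|$ has $|h(\psi)|\ge(1-\gamma)|h(\phi)|>0$, because $y\in K$. The same argument gives $F\cap G_0=0$.

Let the unit vector $e$ span $\hat F\cap\hat G$. We have just shown that $a(e)\ne0$ and $b(e)\ne0$. By genericity, we may discard the rows where $\det(a(\phi),a(e))$ or $\det(b(\psi),b(e))$ vanishes.

Fix a remaining row $(\phi,\psi)$. The rows of $B$ over the line $y+\mathbb Re$ have the form $(\phi+ue,\psi+ve)$, and lie over the point $y+(u-v)e/\gamma$. By (4), the product $(u-u')(v-v')$ has the same weak sign for any two of them. So the pairs $(u,\pm v)$ form a chain.

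Since $\phi$ and $y$ stay in $K$, the range of $u$ has length at most $\ell_e$, and that of $v$ at most $2\ell_e$. Along a monotone curve through the chain, $(u-v)/\gamma$ therefore has total variation at most $3\ell_e/\gamma$. By Banach's indicatrix formula, this bounds the integral along the line of the number of rows over each point. Integrating over parallel lines and using (1) gives $\nu(B)\le3k/\gamma$.

**The case $t\ge3$.** We proceed in three steps.

*Step 1: a power law on a subset.* Restrict to a part of $B$ of positive measure on which all $a_j,b_j$ with $j\in T$ are nonzero and have fixed signs. For $j<t$, put
$$\alpha_j=\log|a_j/a_t|,\qquad\beta_j=\log|b_j/b_t|,\qquad s_j=\alpha_j+\beta_j.$$
By (5), the pairs $(\alpha_j,\beta_j)$ form a chain, as do the pairs $(\alpha_j-\alpha_l,\beta_j-\beta_l)$. So there are 1-Lipschitz functions $h_j,h_{jl}$ on $\mathbb R$ with
$$\alpha_j-\beta_j=h_j(s_j),\qquad h_j(s_j)-h_l(s_l)=h_{jl}(s_j-s_l).\tag{7}$$

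A row is a locally Lipschitz function of $s\in\mathbb R^{t-1}$ and $k-t$ further ratios. Hence the law of $s$ under $\nu$ is absolutely continuous. Let $\Sigma$ be a set of attained values of $s$, of positive Lebesgue measure, on which the density of this law is positive.

We use a majority argument in the style of Blum et al. (1993). For $\delta$ much smaller than $1/t$, choose a cube, of side $\ell$, in which $\Sigma$ has density at least $1-\delta$. Let $s$ be uniform in the cube and let $|\tau|\le\delta\ell$. With probability $1-O(t\delta)$, both $s$ and $s+(\tau,\dots,\tau)$ lie in $\Sigma$. On that event, (7) shows that all the increments $h_j(s_j+\tau)-h_j(s_j)$ coincide.

The increments for $j=1$ and $j=2$ are independent. So there is a number $\Delta(\tau)$ that all the increments equal with probability $1-O(t\delta)$. Shifting $s_1$ by $\tau$ changes its law by at most $\delta$ in total variation. A union bound therefore gives $\Delta(\tau+\tau')=\Delta(\tau)+\Delta(\tau')$ whenever all three arguments are in range. As $|\Delta(\tau)|\le|\tau|$, we conclude that $\Delta(\tau)=\kappa\tau$ with $|\kappa|\le1$.

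By Fubini's theorem, for a set of $s\in\Sigma$ of positive measure, each $s_j$ lies in a level set of $u\mapsto h_j(u)-\kappa u$ that has positive measure. There are only countably many such level sets. So on a subset of $\Sigma$ of positive measure,
$$(1-\kappa)\alpha_j-(1+\kappa)\beta_j\quad\text{is constant for each }j.$$
The corresponding set of rows $B'$ has positive $\nu$-measure, so genericity excludes $\kappa=\pm1$. On $B'$, the projective point $[b]$ is thus the image of $[a]$ under a diffeomorphism, and $[a]$ ranges over a set of positive Lebesgue measure.

*Step 2: linearity on the whole piece.* Choose $t$ rows of $B'$ whose points $[a]$ are density points of that set, with independent vectors $a$ and independent vectors $b$. This is possible because hyperplanes are null. Substitute these rows for $T$, and use the coordinates of the new basis.

Fix $i\in T$, and put $u=(a_j/a_i)_{j\in T\setminus i}$ and $v=(b_j/b_i)_{j\in T\setminus i}$. For rows of $B'$ with $u\to0$, we have $v=Mu+o(|u|)$ with $M$ invertible. By density, $u/|u|$ can approach any direction. Since $u_jv_j\ge0$, we obtain $u_j(Mu)_j\ge0$ for all $u$. So $M$ is diagonal with positive entries.

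For distinct $j,l\in T\setminus i$, the closure of the chain (5) therefore contains the whole line through the origin with slope $M_{jj}/M_{ll}$. A chain containing such a line equals it. As $t\ge3$, every pair $j,l$ arises for some $i$. Hence there is a positive diagonal matrix $\Lambda$ such that $b$ is parallel to $\Lambda a$ almost everywhere on $B$.

*Step 3: counting.* In the complexification of $F\times G$, the condition $\operatorname{rank}(\Lambda a,b)\le1$ defines a variety of degree $t$ and dimension $(t+1)+(k-t)=k+1$. It is invariant under separate scalings of $\phi$ and $\psi$. So the normalizations $\mathbf 1(\phi)=1$ and $\mathbf 1(\psi)=1-\gamma$ reduce its dimension to $k-1$.

The fibers of $y$ are then finite outside a proper algebraic subset of the hyperplane $\mathbf 1(y)=1$, and that subset is null in $K$. Each finite fiber has at most $t$ points by Bézout's inequality. Thus $\nu(B)\le t\le k$. ∎

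### B.5 Pieces of Overlap One

**Proof of Proposition 4.5.** Sort these pieces into at most $k$ groups according to $\dim F$. We show that each group has measure $O(k^{6.5}\log k)$.

By Lemma 4.3(ii) and genericity, any two pieces in a group share $F$ or share $G$. It follows that all share $F$ or all share $G$: if $(F,G)$ and $(F,G')$ are distinct, a pair with a different first entry cannot agree with both. We treat a common $G$. The other case is identical with $\phi$ and $\psi$ exchanged.

*Step 1: cells.* Fix the basis from Lemma 4.3 for one piece of the group. Its rows in $I$ have $\psi\notin G$. By (ii), its subspace $F_0$ therefore lies in the subspace $F_i$ of every piece $B_i$ of the group, with codimension one. Let $p_i$ span $F_i/F_0$. The vectors $p_i$ are pairwise non-parallel.

Let $n=\dim G-1$, so that $\dim(E/F_0)=n+1$. Modulo $F_0$, almost every row of $B_i$ has $\phi$ equal to a nonzero multiple of $p_i$. Choose the sign of $p_i$ so that the set $B_i^+$ of rows with a positive multiple has measure $\omega_i\ge\nu(B_i)/2$.

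Define the *cell* $Z_i$ as the interior of the convex hull of $\psi(B_i^+)$ in the $n$-dimensional affine space $\{\psi\in G:\mathbf 1(\psi)=1-\gamma\}$. It is nonempty by genericity. The cells have the following property.

> (∗) For each subspace $V$ spanned by some of the $p_i$, there is a subspace $U_V\subseteq G$ of codimension $\dim V$ with this property: whenever $p_{i_1},\dots,p_{i_r}$ is a basis of $V$, any points $z_1\in Z_{i_1},\dots,z_r\in Z_{i_r}$ are linearly independent modulo $U_V$.

To prove (∗), choose basis rows $S\subseteq T\cup J$ whose vectors $\phi$ form a basis of a complement of $V$ in $E/F_0$. Put $U_V=\operatorname{Span}\psi_S$. Apply condition 2 of Definition 4.1 to the rows $S\cup I$ together with one row from each $B_{i_j}^+$.

The $\phi$-determinant has a fixed nonzero sign, so $\det_G(z_1,\dots,z_r,\psi_S)$ has a fixed weak sign. By multilinearity, this remains true on the product of the cells. A multi-affine function of one weak sign that vanishes at an interior point vanishes identically. This one does not, since each cell spans $G$. This proves (∗).

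In particular, the cells are disjoint, and three cells met by one line have linearly dependent vectors $p_i$.

*Step 2: weights.* By (6), $y$ determines the row within a piece. If $n=0$, the group has only one piece, which thus has measure at most one. Assume $n\ge1$.

By John's theorem, choose a Euclidean structure on $\ker\mathbf 1$ in which $K-K$ lies between the balls of radii $1/(2\sqrt k)$ and $1/2$. Then $\ell_e\ge1/(2\sqrt k)$ for every $e$. Every width of $K$ obeys the same bound, so John's theorem gives $\operatorname{vol}K\ge k^{-O(k)}$. All cells lie in $K-\gamma K$, and hence in a unit ball. Let $\rho_i$ be the smallest semi-axis of the John ellipsoid of $Z_i$. When $n\ge2$, let $\sigma_i$ be the second smallest.

Within $F_i\times G$, moving $y$ by $e\in\hat G$ moves $\psi$ by $-\gamma e$. So each slice of $y(B_i^+)$ parallel to $\hat G$ lies in a translate of $-\overline{Z_i}/\gamma$. The cell $Z_i$ has width at most $2n\rho_i$ in some direction. For $n\ge2$, its volume is at most $(2n)^n\rho_i\sigma_i$. Fubini's theorem and (1) give
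$$\omega_i\le A\rho_i,\qquad\omega_i\le D\operatorname{vol}(Z_i),\qquad\omega_i\le D\rho_i\sigma_i\ \ (n\ge2),\tag{8}$$
where $A=4k^{2.5}/\gamma$ and $1\le D\le(k/\gamma)^{O(k)}$.

*Step 3: few cells are wide.* We claim that
$$\sum\rho_i\le10\quad\text{over any line minor of any finite set of the }p_i.\tag{9}$$
The argument adapts the angular packing of Dadush et al. (2025). Identify $G$ with $\mathbb R\times\mathbb R^n$ so that the cells lie in the unit ball at height one. Let $V$ be the span of the finite set, and let $r=\dim V$. Project orthogonally along $U_V$ and along one point from each of the $r-2$ auxiliary cells of the line minor. By (∗), the image is a plane in which no line through the origin meets two cells of the minor.

The cone over $Z_i$ contains a ball of radius $\rho_i/3$ whose center has norm at most $\sqrt2$. Its projection covers an angle of at least $\rho_i/3$. These angles sum to at most $\pi$, which proves (9).

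By the line minor theorem, at most $10k^2/\rho$ cells have $\rho_i\ge\rho$. So the $j$-th largest $\rho_i$ is at most $10k^2/j$, and
$$\sum\rho_i\le10k^2(1+\ln M)\quad\text{over any $M$ cells.}\tag{10}$$
Also, by (8) and (9), the cells whose vectors $p_i$ lie in one two-dimensional subspace have total weight at most $10A$. This settles $n=1$, so assume $n\ge2$.

*Step 4: summing over scales.* Bound (10) alone does not suffice, since the number of cells is unbounded. For integers $q\ge0$, define
$$\tau_q=2^{-q}/D,\qquad\eta_q=\tau_q/(2^{n+3}D),\qquad\mathcal C_q=\{i:\sigma_i\ge\tau_q\}.$$
Call the center of the John ellipsoid of a cell its center. There are two cases.

Suppose first that, for some $q$, two cells $Z,Z'$ of $\mathcal C_q$ have centers $o,o'$ within distance $\eta_q$. The cell $Z'$ contains an open $(n-1)$-dimensional disc of radius $\tau_q$ about $o'$, lying in a hyperplane $H$. Let $u$ be a point of the unit ball at distance at least $h=8\eta_q/\tau_q$ from $H$. The line $o+\lambda(u-o)$ meets $H$ at a parameter with
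$$|\lambda|\le\frac{\eta_q}{h-\eta_q}\le\frac{\tau_q}{7}.$$
That point is within $\eta_q+2\tau_q/7<\tau_q$ of $o'$. So the line meets both $Z$ and $Z'$.

By (∗), every cell whose vector $p_i$ is outside the plane spanned by those of $Z$ and $Z'$ must lie within distance $h$ of $H$. These cells are disjoint, so their total volume is at most $2^nh=1/D$. By (8), their total weight is at most one. The remaining cells have weight at most $10A$ by Step 3. Thus $\sum_i\omega_i\le10A+1$.

Otherwise, the centers in $\mathcal C_q$ are $\eta_q$-separated for every $q$. Then $|\mathcal C_q|\le(3/\eta_q)^n$, and (10) gives
$$\sum_{i\in\mathcal C_q}\rho_i=O\big(k^3(q+k\log k)\big).$$
By (8), we have $\omega_i\le A\rho_i$ on $\mathcal C_0$ and $\omega_i\le2^{1-q}\rho_i$ on $\mathcal C_q\setminus\mathcal C_{q-1}$. Every cell belongs to some $\mathcal C_q$. Hence
$$\sum_i\omega_i\le O(Ak^4\log k)+\sum_{q\ge1}2^{1-q}\,O\big(k^3(q+k\log k)\big)=O(k^{6.5}\log k).$$

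In both cases, the group has measure at most $2\sum_i\omega_i=O(k^{6.5}\log k)$. ∎

**Proof of Theorem 4.2.** The case $k=1$ gives $N\le1$. For $k\ge2$, the pieces partition $R$ up to a null set. Propositions 4.4 and 4.5 give
$$N=\nu(R)\le3k^2/\gamma+O(k^{7.5}\log k)\le Ck^8.\qquad∎$$
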